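\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\Yl}{\mathcal Y^{\|}}
\newcommand{\Yp}{\mathcal Y^{\perp}}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\bu}{\overline u}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\Gamma}
\newcommand{\nG}[1]{\lVert #1\rVert_\Gamma}
\newcommand{\dll}{\vartheta^{(j)}_{\|}}
\newcommand{\dpp}{\vartheta^{(j)}_{\perp}}
\newcommand{\rl}{Ar^{(j)}_{\|}}
\newcommand{\el}{\eta^\dagger_{\|}}

\title{\itshape Collapse Implies Convergence: A Short Proof for\\
Ensemble Kalman Inversion in the Linear, Noisy Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

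\begin{abstract}
We give a short proof of the convergence theorem of Schillings and Stuart for
ensemble Kalman inversion with a linear forward map and noisy data. The part
of the misfit which the ensemble can reduce is a linear combination, with
constant coefficients, of the mapped deviations from the mean. A single use of
the Cauchy--Schwarz inequality shows that every such combination decays. The
proof needs no equation for the covariance, no diagonalisation and no solution
formula. It dispenses with the injectivity and rank hypotheses, and it extends
to the discrete iteration. One clause of the original statement, on
monotonicity of the mapped residual, is false as printed; we give a
counterexample and prove a corrected version.

\medskip
\noindent\textbf{AMS Subject Classifications:} 65N21, 62F15, 65N75
\end{abstract}

\section{Introduction}

The ensemble Kalman filter \cite{Evensen} was designed for state estimation,
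and was turned into a general derivative-free solver for inverse problems in
\cite{ILS}. At fixed ensemble size its analysis starts from two structural
properties. The particles never leave the span of the initial ensemble
\cite{LiReynolds,ILS}, and for linear problems the continuous time limit is a
family of gradient flows sharing one preconditioner \cite{SS1}. Schillings and
Stuart determined the long-time behaviour of this flow for exact data in
\cite{SS1}, and for noisy data in \cite{SS2}. Our aim is to simplify the proof
of the main result of the latter paper, \cite[Theorem 3.3]{SS2}.

The existing proofs are spectral. The argument in \cite{SS2} refers back to
\cite[Theorem 4]{SS1}. There the Gram matrix of the ensemble is found by
diagonalising a matrix Riccati equation, the residual is expanded in the moving
ensemble, and the coefficients are estimated in two time-dependent seminorms.
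Bungert and Wacker \cite{BW} solve the covariance equation, diagonalise a
preconditioned covariance and obtain the trajectories in closed form. Harris
and Schillings \cite[Theorem 4.2, Corollary 4.3]{HS} derive an equivalent
formula from a symmetric eigendecomposition. Taking the limit in that formula
is the shortest earlier route known to us. Qian and Beattie \cite{QB} treat the
discrete iteration through a generalised eigenvalue problem and a recursion
for its eigenvalues.

The proof given here does not solve the equations. It rests on the observation
that the coefficients in the expansion of \cite{SS1} may be taken constant in
time, so that there is nothing to estimate about them. Convergence of the
misfit then becomes a special case of ensemble collapse, and collapse follows
from a scalar differential inequality. Several ingredients are borrowed. The
energy identity \eqref{eq:energy} and the existence argument come from
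\cite{SS1,SS2}. That deviations and residuals obey a common linear equation is
noted in \cite[(1.30)]{BW}. A scalar inequality of the type we use gives
collapse of the stochastic method in \cite[Theorem 4.2]{BSWW}, and our
Cauchy--Schwarz step is the usual interpolation inequality under a source
condition \cite{EHN}. Constancy of the coefficients can be read off from the
closed forms once these are available; we have not seen it used to replace them.

The setting is as follows. Let $\cX$ be a real separable Hilbert space, let
$A\in\mathcal L(\cX,\R^K)$, and let $\Gamma\in\R^{K\times K}$ be symmetric
positive definite. The data are
\[
y^\dagger=Au^\dagger+\eta^\dagger ,
\]
with truth $u^\dagger\in\cX$ and an arbitrary fixed noise vector
$\eta^\dagger\in\R^K$. We write $\ip{x}{z}=x^\top\Gamma^{-1}z$, with norm
$\nG{\cdot}$. As in \cite[Theorem 4]{SS1}, orthogonality in $\R^K$ always refers
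to this inner product. The Euclidean norm is denoted by $|\cdot|$.

Assuming that $A$ is one-to-one and that the mapped ensemble has maximal rank,
\cite[Theorem 3.3]{SS2} makes three assertions:
\begin{enumerate}
\item[(a)] the component of each misfit in the span of the initial mapped
deviations tends to zero, while the orthogonal component is constant and common
to all particles;
\item[(b)] under an angle condition on the noise, the mapped residual decreases;
\item[(c)] depending on the noise, the component of the mapped residual in that
span can converge at a rate arbitrarily close to zero.
\end{enumerate}
We prove (a) and (c) in quantitative form, without either assumption. Assertion
(b) cannot be proved as printed, because it is false. We replace it by a
necessary and sufficient condition, which contains the angle condition once an
index and a sign are corrected.

Section \ref{sec:EKI} recalls the method. Section \ref{sec:conv} contains the
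proofs, for the flow and then for the iteration. Section \ref{sec:ex} gives the
counterexample to the printed form of (b). Results of earlier papers are
numbered as in their arXiv versions, and none of them is used in the proofs.

\section{The Iteration and its Continuous Time Limit}\label{sec:EKI}

For an ensemble $u=\{u^{(j)}\}_{j=1}^J$ in $\cX$ put
\[
\bu=\frac1J\sum_{j=1}^Ju^{(j)},\qquad e^{(j)}=u^{(j)}-\bu,\qquad
C(u)=\frac1J\sum_{j=1}^Je^{(j)}\otimes e^{(j)} .
\]
With step size $h>0$ and unperturbed observations, the method of \cite{ILS} reads
\begin{equation}\label{eq:iter}
u^{(j)}_{n+1}=u^{(j)}_n+C(u_n)A^*\bigl(AC(u_n)A^*+h^{-1}\Gamma\bigr)^{-1}
\bigl(y^\dagger-Au^{(j)}_n\bigr),
\end{equation}
where $A^*$ is the adjoint for the Euclidean inner product on $\R^K$. The theorem
of \cite{SS2} concerns the equation obtained as $h\to0$, namely
\begin{equation}\label{eq:ode}
\frac{\dd u^{(j)}}{\dd t}=-\frac1J\sum_{k=1}^J
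\ip{Ae^{(k)}}{Au^{(j)}-y^\dagger}\,e^{(k)},\qquad j=1,\dots,J .
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

In subsection \ref{ssec:flow} we prove well-posedness, collapse and convergence
for \eqref{eq:ode}. In subsection \ref{ssec:disc}, which is not needed for the
main theorem, we apply the same reasoning to \eqref{eq:iter}.

\subsection{Analysis of the Flow With Noisy Data}\label{ssec:flow}

As in \cite{SS2}, the residuals and the misfits are
\[
r^{(j)}=u^{(j)}-u^\dagger,\qquad
\vartheta^{(j)}=Au^{(j)}-y^\dagger=Ar^{(j)}-\eta^\dagger ,
\]
and $E_{jk}=\ip{Ae^{(j)}}{Ae^{(k)}}$, $F_{jk}=\ip{Ar^{(j)}}{Ae^{(k)}}$. Let $\cV$
be the span of the $e^{(k)}(0)$, let $\Yl=A\cV$, and let $\Yp$ be the orthogonal
complement of $\Yl$. Every vector in $\R^K$ has unique components in $\Yl$ and
$\Yp$, which we mark by the subscripts $\|$ and $\perp$. Define
$B(t):\R^J\to\R^K$ and its adjoint by
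\[
B(t)c=\sum_{k=1}^Jc_k\,Ae^{(k)}(t),\qquad
\bigl(B(t)^\sharp x\bigr)_k=\ip{Ae^{(k)}(t)}{x},
\]
and put $S=J^{-1}BB^\sharp$. Note that $E=B^\sharp B$.

Applying $A$ to \eqref{eq:ode} shows that every misfit solves the same linear
equation
\begin{equation}\label{eq:lin}
\frac{\dd x}{\dd t}=-S(t)x .
\end{equation}
By linearity so does $Ae^{(k)}=\vartheta^{(k)}-J^{-1}\sum_l\vartheta^{(l)}$, and so
does $B(t)c$ for each fixed $c\in\R^J$. Every solution of \eqref{eq:lin} satisfies
\begin{equation}\label{eq:energy}
\frac{\dd}{\dd t}\nG{x}^2=-\frac2J\,|B^\sharp x|^2\le0 .
\end{equation}

\begin{theorem}\label{t:wp}
For every initial ensemble, \eqref{eq:ode} has a unique solution on $[0,\infty)$,
and all particles remain in $\bu(0)+\cV$.
\end{theorem}

\begin{proof}
The vector field is locally Lipschitz, and it takes values in $\cV^J$ on the
finite-dimensional affine space $(\bu(0)+\cV)^J$. Hence there is a unique
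maximal solution, and it stays in that space. By \eqref{eq:energy} the
coefficients $\ip{Ae^{(k)}}{\vartheta^{(j)}}$ in \eqref{eq:ode} are bounded. The
particles therefore grow at most exponentially, and the solution is global.
\end{proof}

The next lemma is the ensemble collapse of \cite[Corollary 3.2]{SS2}, with an
explicit constant.

\begin{lemma}\label{l:collapse}
For all $c\in\R^J$ and $t>0$,
\[
\nG{B(t)c}^2\le\frac{J|c|^2}{2t}.
\]
Equivalently, the operator norms satisfy $\|E(t)\|=J\|S(t)\|\le J/(2t)$.
\end{lemma}

\begin{proof}
Let $x=Bc$ and $q=\nG{x}^2=c^\top B^\sharp x$. By the Cauchy--Schwarz inequality
and \eqref{eq:energy},
\[
q^2\le|c|^2\,|B^\sharp x|^2=-\frac{J|c|^2}{2}\,\frac{\dd q}{\dd t}.
\]
We may assume that $q(t)>0$. Then $q>0$ on $[0,t]$, since $q$ is non-increasing.
Dividing by $q^2$ and integrating gives
\begin{equation}\label{eq:recip}
\frac1{q(t)}\ge\frac1{q(0)}+\frac{2t}{J|c|^2}.
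\end{equation}
The second form follows from $\|B^\sharp B\|=\|BB^\sharp\|=\|B\|^2$.
\end{proof}

We can now prove the main theorem. To give assertion (c) a precise meaning we
use the algebraic rate of decay as read off a log--log plot,
\[
p^{(j)}(t)=-t\,\frac{\dd}{\dd t}\log\nG{\rl(t)} ,
\]
which is defined wherever $\rl(t)\neq0$.

\begin{theorem}\label{t:main}
Let $A$, the initial ensemble and $y^\dagger=Au^\dagger+\eta^\dagger$ be arbitrary,
and fix $j\in\{1,\dots,J\}$.
\begin{enumerate}
\item[(a)] We have $\dpp(t)=\dpp(0)=\vartheta^{(1)}_\perp(0)$ for all $t$, and
$\dll(t)\to0$ as $t\to\infty$. More precisely, choose $c\in\R^J$ with
$\dll(0)=B(0)c$. Then, for all $t>0$,
\[
\dll(t)=B(t)c,\qquad\nG{\dll(t)}^2\le\frac{J|c|^2}{2t}.
\]
\item[(b)] The norm $\nG{Ar^{(j)}}$ is non-increasing on a time interval if and
only if $\sum_kF_{jk}\ip{\eta^\dagger}{Ae^{(k)}}\le\sum_kF_{jk}^2$ there. This holds
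in particular under the angle condition
\begin{equation}\label{eq:angle}
\ip{\eta^\dagger}{\sigma_kAe^{(k)}}\le\ip{Ar^{(j)}}{\sigma_kAe^{(k)}},
\qquad\sigma_k=\operatorname{sign}F_{jk},\quad k=1,\dots,J .
\end{equation}
\item[(c)] We have $\rl(t)\to\el$, and $p^{(j)}(t)\to0$ whenever $\el\ne0$.
Moreover, if $\rho:=\rl(0)\neq0$ and $0<\varepsilon\le1/4$, then the noise
$\eta^\dagger=(1-\varepsilon)\rho$ gives $|p^{(j)}(t)|\le\varepsilon$ for all $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem \ref{t:wp}, the vectors $\vartheta^{(j)}(t)-\vartheta^{(1)}(0)$ and
$Ae^{(k)}(t)$ lie in $\Yl$. The first fact gives the claim about $\dpp$. The
second gives $S(t)\dpp=0$, so $\dll=\vartheta^{(j)}-\dpp$ solves \eqref{eq:lin}.
Thus $\dll-Bc$ solves \eqref{eq:lin} and vanishes at $t=0$; by \eqref{eq:energy}
it vanishes identically. Now apply Lemma \ref{l:collapse}.

(b) Since $Ar^{(j)}=\vartheta^{(j)}+\eta^\dagger$, equation \eqref{eq:lin} gives
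\begin{equation}\label{eq:res}
\frac12\frac{\dd}{\dd t}\nG{Ar^{(j)}}^2
=-\frac1J\sum_{k=1}^JF_{jk}\bigl(F_{jk}-\ip{\eta^\dagger}{Ae^{(k)}}\bigr).
\end{equation}
This is the criterion. Multiplying \eqref{eq:angle} by $|F_{jk}|$ shows that it
makes each term of the sum non-negative.

(c) We have $\rl=\dll+\el$, which tends to $\el$ by (a). Its derivative is
$-S\dll$, and $\|S(t)\|\le1/(2t)$, so
\[
|p^{(j)}(t)|\le\frac{\nG{\dll(t)}}{2\nG{\rl(t)}} .
\]
If $\el\neq0$, the right-hand side tends to zero. If
$\eta^\dagger=(1-\varepsilon)\rho$, then $\dll(0)=\varepsilon\rho$. By
\eqref{eq:energy} we get $\nG{\dll(t)}\le\varepsilon\nG{\rho}$, and hence
$\nG{\rl(t)}\ge(1-2\varepsilon)\nG{\rho}\ge\frac12\nG{\rho}$. The right-hand side is
then at most $\varepsilon$.
\end{proof}

Part (a) has a geometric reading. The identity
$\dpp=\vartheta^{(j)}(t)-B(t)c$ expresses the smallest attainable misfit as an
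affine combination of the current misfits, with weights that never change. When
the misfits collapse to a point, it must therefore be that one.

The elementary argument loses nothing in the rate. Suppose $\Yl\ne\{0\}$ and let
$\lambda$ be the smallest positive eigenvalue of $E(0)$. The coefficient vector of
least norm satisfies $\lambda|c|^2\le\nG{\dll(0)}^2$, so \eqref{eq:recip} yields
\[
\nG{\dll(t)}^2\le\frac{\nG{\dll(0)}^2}{1+2\lambda t/J}.
\]
This is the same worst-case bound as is given by the closed form
$\vartheta^{(j)}(t)=(I+2tS(0))^{-1/2}\vartheta^{(j)}(0)$ of \cite{BW,HS}.

\subsection{Analysis of the Discrete Iteration}\label{ssec:disc}

Since no solution formula was used, the proof carries over to \eqref{eq:iter}.
The convergence below is known from \cite[Theorem 3.10]{QB}, where it is obtained
by spectral analysis. A subscript $n$ indicates the $n$th iterate.

\begin{theorem}\label{t:disc}
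For every $h>0$, Lemma \ref{l:collapse} and Theorem \ref{t:main}(a) hold for
\eqref{eq:iter} with $t=nh$.
\end{theorem}

\begin{proof}
The increments in \eqref{eq:iter} lie in the range of $C(u_n)$, so the particles
stay in $\bu_0+\cV$. We have $S_n=AC(u_n)A^*\Gamma^{-1}$, so applying $A$ to
\eqref{eq:iter} shows that the misfits solve
\[
(I+hS_n)x_{n+1}=x_n .
\]
This recursion is linear and uniquely solvable. As before, it is also solved by
$B_nc$ and by the constants in $\Yp$. Hence $\vartheta^{(j)}_{n,\perp}$ is
independent of $n$ and $j$, and $\vartheta^{(j)}_{n,\|}=B_nc$ if this holds for $n=0$.

It remains to bound $x_n=B_nc$. We may assume $x_0\neq0$, and then $x_n\ne0$ for
all $n$. Put $q_n=\nG{x_n}^2$, $\kappa=h/(J|c|^2)$ and
$m=\ip{x_n}{x_{n+1}}=c^\top B_n^\sharp x_{n+1}$. The recursion and the
Cauchy--Schwarz inequality give
\[
m=q_{n+1}+\frac hJ\,|B_n^\sharp x_{n+1}|^2\ge q_{n+1}+\kappa m^2>0 .
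\]
Using in turn $(m-q_{n+1})^2\ge0$, this inequality, and $m^2\le q_nq_{n+1}$, we find
\[
\frac1{q_{n+1}}\ge\frac{2m-q_{n+1}}{m^2}\ge\frac{q_{n+1}}{m^2}+2\kappa
\ge\frac1{q_n}+2\kappa .
\]
Summation gives \eqref{eq:recip} with $t=nh$.
\end{proof}

\section{An Example}\label{sec:ex}

The hypothesis printed in \cite[Theorem 3.3]{SS2} for monotonicity of the mapped
residual is
\begin{equation}\label{eq:printed}
\langle\eta^\dagger,Ae^{(k)}\rangle\le\langle Ar^{(k)},Ae^{(k)}\rangle,
\qquad k=1,\dots,J .
\end{equation}
We show that it is not sufficient, even if it holds strictly and for all time.
Take $\cX=\R$, $K=1$, $A=\Gamma=1$ and $J=2$, with
\[
u^\dagger=5,\qquad\eta^\dagger=-5,\qquad y^\dagger=0,\qquad
u^{(1)}(0)=3,\qquad u^{(2)}(0)=-1 .
\]
Then $A$ is one-to-one and $\dim\Yl=1=\min\{J-1,K\}$, as required in \cite{SS2}.
The function $s(t)=(1+8t)^{-1/2}$ satisfies $\dd s/\dd t=-4s^3$, so the solution of
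\eqref{eq:ode} is
\[
u^{(1)}=3s,\qquad u^{(2)}=-s,\qquad e^{(1)}=-e^{(2)}=2s .
\]
The right-hand side of \eqref{eq:printed} exceeds the left by $u^{(k)}e^{(k)}$,
which equals $6s^2$ for $k=1$ and $2s^2$ for $k=2$. Nevertheless
\[
|Ar^{(1)}|=5-3s,\qquad|A(\bu-u^\dagger)|=5-s,\qquad
\frac12\sum_{j=1}^2|Ar^{(j)}|^2=20+5(1-s)^2
\]
are all strictly increasing in $t$. The assertion thus fails for an individual
particle, for the ensemble mean and in mean square.

The discrepancy can be traced to the counterpart of \eqref{eq:res} in
\cite{SS2}, where the noise term is multiplied by $F_{kk}$ instead of $F_{jk}$.
Condition \eqref{eq:angle} restores the index $j$, and orients $Ae^{(k)}$ so that
the inequality survives multiplication by $F_{jk}$. In the example it holds for
$j=2$ at all times, and $|Ar^{(2)}|=5+s$ does decrease. One might instead change
only the index in \eqref{eq:printed} and ask that
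$\ip{\eta^\dagger}{Ae^{(k)}}\le F_{jk}$ for all $k$. Both sides sum to zero over $k$,
so equality holds throughout, and this reading is a special case of
\eqref{eq:angle}.

The example also shows that Lemma \ref{l:collapse} is sharp. For $c=(1,-1)^\top$
we have $q(t)=16/(1+8t)$, and \eqref{eq:recip} is an equality.

\section{Conclusions}

For linear problems, convergence of ensemble Kalman inversion follows from its
collapse. All misfits obey one linear equation, so linear relations among them
persist, and the energy identity for that equation drives every fixed
combination of the mapped deviations to zero. This proves the convergence and
slow-rate assertions of \cite{SS2} for any bounded linear forward map and any
initial ensemble. The monotonicity assertion holds in the corrected form of
Theorem \ref{t:main}(b). The exact trajectories found in \cite{BW,HS} carry more
information than our bounds, but the convergence theorem does not require them.

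\end{document}
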